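# DETERMINISTIC RECURSIONS FOR VARIATIONAL INEQUALITY AND NONEXPANSIVE FIXED POINT PROBLEMS HAVE POLYNOMIAL RATES ONLY IN WEAK HILBERT SPACES

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the approximation of a common solution of a monotone Lipschitz variational inequality and a fixed point problem for a map that is nonexpansive in the norm of a real Banach space $E$. For normalized data, let $e_n(E)$ be the smallest worst-case residual that a deterministic method can guarantee after $n$ point evaluations. We prove that if $\sum_j e_{2^j}(E)^{1/2}<\infty$, then $E$ is a weak Hilbert space. In every other Banach space, for each $s<1/2$, accuracy $\varepsilon$ requires more than $\exp(\varepsilon^{-s})$ evaluations for arbitrarily small values of $\varepsilon$. For uniformly convex $E$, we prove that $e_n(E)\to0$ if and only if every space finitely representable in $E$ has Opial's property. In particular, infinite-dimensional $L_p$, $\ell_p$ and Sobolev spaces with $p\ne2$ admit no uniform rate under any equivalent norm, while some spaces that are not weak Hilbert admit one.

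*2020 Mathematics Subject Classification.* 47H09, 47J25, 46B07, 46B08, 65Y20.

*Key words and phrases.* Variational inequalities, nonexpansive maps, evaluation complexity, Opial's property, weak Hilbert spaces.

## 1. Introduction

Let $E$ be a real Banach space with dual $E^*$ and closed unit ball $B_E$, and let $C\subset E$ be nonempty, closed and convex. We call

* $A:C\to E^*$ *monotone* if $\langle x-y,Ax-Ay\rangle\ge0$ for all $x,y\in C$;
* $T:C\to C$ *nonexpansive* if $\|Tx-Ty\|\le\|x-y\|$ for all $x,y\in C$.

Write $F(T)$ for the fixed point set of $T$, and $VI(C,A)$ for the set of $p\in C$ with $\langle y-p,Ap\rangle\ge0$ for all $y\in C$. Our problem is to approximate a point of
$$W:=F(T)\cap VI(C,A).$$

In Hilbert space, Nadezhkina and Takahashi [18] combined Korpelevich's extragradient step [10] with a hybrid projection:
$$
\begin{cases}
y_n=P_C(x_n-\lambda_nAx_n),\\
z_n=\alpha_nx_n+(1-\alpha_n)TP_C(x_n-\lambda_nAy_n),\\
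C_n=\{v\in C:\|z_n-v\|\le\|x_n-v\|\},\\
Q_n=\{v\in C:\langle x_n-v,x_0-x_n\rangle\ge0\},\\
x_{n+1}=P_{C_n\cap Q_n}x_0.
\end{cases}\tag{1.1}
$$
For monotone Lipschitz $A$, nonexpansive $T$, $W\ne\emptyset$ and suitable parameters, this sequence converges strongly to a point of $W$.

Nakajo [19], Liu and Kong [14], and Ezea and Agbo [5] gave related recursions in 2-uniformly convex and uniformly smooth spaces. Problems (P3) and (P4) of [5] ask how (1.1) can be carried to more general Banach spaces, and ultimately to an arbitrary one.

All three extensions change the class of maps. They take $T$ to be *relatively* nonexpansive, which is a condition on Alber's functional $\phi$ and not on the norm. Xu [27] and Matsushita and Takahashi [15] do treat nonexpansive maps by projections in Banach spaces. Their sets, however, depend on the values of $T$ throughout $C$.

We keep the maps of (1.1) and allow every deterministic recursion built from point evaluations.

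**Definition 1.1.** Let $C\subset B_E$. An *instance* on $C$ consists of a nonexpansive $T:C\to C$ and a monotone, 1-Lipschitz $A:C\to E^*$ such that $\sup_C\|Ax\|\le2$ and $W\ne\emptyset$. The *residual* of $x\in C$ is
$$\operatorname{res}(x)=\max\Big\{\|x-Tx\|,\ \sup_{y\in C}\langle x-y,Ax\rangle\Big\}.$$
A *method with $n$ evaluations* successively chooses $q_1,\dots,q_n\in C$, receives the pairs $(Tq_i,Aq_i)$, and returns a point $x\in C$. Each choice is an arbitrary function of the preceding answers, and may depend on $E$ and $C$. Put
$$e_n(E)=\sup_{C}\ \inf_{\text{methods}}\ \sup_{\text{instances}}\ \operatorname{res}(x).$$

The residual vanishes exactly on $W$. Duality maps, projections and all other computations are free in this model. In Hilbert space, $e_n$ decreases polynomially (Remark 4.3). We ask the following questions.

(Q1) Which Banach spaces can have a polynomial rate?

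(Q2) Which spaces have any rate, that is, satisfy $e_n(E)\to0$?

Theorem 3.1 addresses (Q1) in an arbitrary Banach space. Already the rate $O((\log n)^{-2-\delta})$, for some $\delta>0$, forces $E$ to be a weak Hilbert space in the sense of Pisier. Theorem 4.1 answers (Q2) for uniformly convex spaces: a rate exists exactly when Opial's property holds in every space finitely representable in $E$. Section 5 applies these results to concrete spaces.

**Remark 1.2.** We place these results among earlier ones.

1. The obstruction comes from combining the two problems. For $T$ alone, Krasnoselskii's iteration has residual $O(n^{-1/2})$ in every normed space [1]; see [2, 3] for recent work on that problem. For $A$ alone, the extragradient method has rate $O(1/n)$ for the Minty gap in 2-uniformly convex spaces [20]. Our lower bounds hold even when $C=B_E$ and $A$ is a known inverse strongly monotone gradient with one-dimensional range.
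2. Opial's property [22] is classically a sufficient condition for weak convergence of iterations. Its relation to the agreement of weak limits and asymptotic centers is known; see [26]. Here its finitely representable form is necessary and sufficient for a rate.
3. Step 1 of Theorem 3.1 uses the resisting-oracle principle of [21]. Step 3 is related to the theorem of Franchetti and Semenov [7], which characterizes $L_2$ among rearrangement-invariant spaces by the contractivity of $f\mapsto f-\int f$. We prove the quantitative, vector-valued statement that we need.
4. We do not know whether "weak Hilbert" can be strengthened to "isomorphic to a Hilbert space", or whether the exponent $1/2$ is optimal. We claim no converse to Theorem 3.1 and no bound for randomized methods.

## 2. Preliminaries

The letter $K$ denotes an absolute constant that may change from line to line. We write $(r_i)$ for independent random signs, $(g_i)$ for independent standard Gaussian variables, and $|\cdot|$ for the Euclidean norm. For a finite family $x=(x_i)$ in $E$, put
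$$R(x)=\mathbb E\Big\|\sum r_ix_i\Big\|,\qquad \ell(x)=\mathbb E\Big\|\sum g_ix_i\Big\|,$$
$$\sigma(x)=\sup_{|c|\le1}\Big\|\sum c_ix_i\Big\|=\sup_{a\in B_{E^*}}\Big(\sum\langle x_i,a\rangle^2\Big)^{1/2}.$$
For a set $I$ of indices, $x_I$ is the corresponding subfamily. A *random set of density $\theta$* contains each index independently with probability $\theta$. We use the contraction principle, Kahane's inequality and the bound $R(x)\le K\ell(x)$ from [13].

**Definition 2.1.** A space has *weak cotype 2* if, for some $D$, each finite-dimensional subspace $F$ contains a subspace $G$ with $\dim G\ge D^{-1}\dim F$ that is $D$-isomorphic to a Euclidean space. It is a *weak Hilbert space* if $G$ can also be chosen $D$-complemented in the whole space [25, Chapters 10 and 12].

A space $Z$ is *finitely representable* in $E$ if, for every $\delta>0$, each finite-dimensional subspace of $Z$ embeds $(1+\delta)$-isomorphically in $E$.

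A space has *Opial's property* if $v_j\rightharpoonup w$ and $z\ne w$ imply $\liminf\|v_j-w\|<\liminf\|v_j-z\|$.

**Definition 2.2.** For a subspace $Y$, write $u\perp Y$ if $\|u-y\|\ge\|u\|$ for all $y\in Y$. Put
$$\Delta_k(E)=\sup_{\|a\|=1}\ \inf_{\dim Y\le k}\ \sup\{\langle u,a\rangle:\|u\|=1,\ u\perp Y\},$$
where $a\in E^*$ and $\sup\emptyset=0$.

The sequence $\Delta_k(E)$ is nonincreasing and at most 1. If $Y_0$ is finite dimensional, then
$$\Delta_k(E/Y_0)\le\Delta_k(E).\tag{2.1}$$
Indeed, a functional on $E/Y_0$ is a functional on $E$ of the same norm. If a coset is orthogonal to the image of $Y$, then its representative of least norm is orthogonal to $Y$.

We need the following results.

**Lemma 2.3** (Talagrand; see [12, Chapter 4]). *Let $\zeta$ have independent coordinates in $[-2,2]$, and let $f:\mathbb R^n\to\mathbb R$ be convex and $\sigma$-Lipschitz. Then*
$$\mathbb P(|f(\zeta)-\mathbb Ef(\zeta)|>s)\le K\exp(-s^2/K\sigma^2).$$

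**Lemma 2.4** (Maurey and Pisier [16]; Kwapień [11]). *If $E$ is infinite dimensional, then $\ell_p$ is finitely representable in $E$ when $p$ is the supremum of the types of $E$, and also when $p$ is the infimum of its cotypes. A space of type 2 and cotype 2 is isomorphic to a Hilbert space.*

**Lemma 2.5** (Pajor and Tomczak-Jaegermann [23]). *For $x_1,\dots,x_n\in E$ and $1\le k\le n$, there is a subspace $Y_0$ with $\dim Y_0\le k$ such that $\sigma_{E/Y_0}(x)\le K\ell(x)/\sqrt k$.*

**Lemma 2.6** (Pisier [24], [25, Chapters 11 and 12]). *If $E$ has some type $p>1$, and both $E$ and $E^*$ have weak cotype 2, then $E$ is a weak Hilbert space.*

**Lemma 2.7.** *Let $Z$ be a Banach space and $b>0$. Suppose that $\ell(z)\ge b\sqrt n$ whenever $n\ge16$ is a power of 2 and $z_1,\dots,z_n\in Z$ satisfy $\sigma(z)\le1$ and $\|z_i\|\ge2/3$. Then $Z$ has weak cotype 2.*

*Proof.* By the Dvoretzky–Rogers lemma for the John ellipsoid, every subspace of dimension $d\ge32$ contains such a family with $n\ge d/4$. By Milman's form of Dvoretzky's theorem, its span contains a 2-Euclidean subspace of dimension at least $\ell(z)^2/K\sigma(z)^2\ge b^2d/4K$. See [6, 17] for both results. □

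**Lemma 2.8.** *If $x_i\in B_E$ and $I$ is a random set of density $\theta$, then*
$$\mathbb E\sigma(x_I)^2\le\theta\sigma(x)^2+4\,\mathbb ER(x_I).$$

*Proof.* Symmetrization bounds the left side by
$$\theta\sigma(x)^2+2\,\mathbb E\sup_{a\in B_{E^*}}\sum_{i\in I}r_i\langle x_i,a\rangle^2.$$
Since $t\mapsto t^2$ is 2-Lipschitz on $[-1,1]$, the contraction inequality [13, Chapter 4] finishes the proof. □

## 3. Main Results

**Theorem 3.1.** *Let $E$ be an arbitrary real Banach space.*

(a) *If $e_n(E)\to0$, then $E$ has type $p$ for every $p<2$ and cotype $q$ for every $q>2$. Moreover, every Banach space $X$ such that $\ell_2(X)$ embeds isomorphically in $E$ is isomorphic to a Hilbert space.*

(b) *If $\sum_{j\ge1}e_{2^j}(E)^{1/2}<\infty$, then $E$ is a weak Hilbert space.*

*Proof.* The proof has six steps. Steps 1–3 hold in every Banach space.

**Step 1:** $\Delta_{n+1}(E)\le3e_n(E)$.

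We may assume that $e_n(E)<\varepsilon<1/3$. Fix $a\in E^*$ with $\|a\|=1$, and take
$$C=B_E,\qquad Ax=-(3\varepsilon-\langle x,a\rangle)_+\,a.$$
This map is the gradient of a convex function. It is 1-Lipschitz and bounded by 2 on $C$.

Choose a method with $n$ evaluations and worst-case residual at most $\varepsilon$. Run it with this $A$, answering $0$ to every evaluation of $T$. Let $x$ be its output, and let $Y$ be the span of $x$ and the evaluation points. Then $\dim Y\le n+1$.

Suppose that $\|u\|=1$, $u\perp Y$ and $\langle u,a\rangle\ge3\varepsilon$. Define
$$T_uz=(1-\|z-u\|)_+\,u.$$
This nonexpansive self-map of $C$ fixes $u$, and $Au=0$. Hence $(T_u,A)$ is an instance. Since $T_u$ vanishes on $Y$, the method returns the same $x$ on this instance. Therefore $\|x\|=\|x-T_ux\|\le\varepsilon$. But then
$$\sup_{y\in C}\langle x-y,Ax\rangle=(3\varepsilon-\langle x,a\rangle)(1-\langle x,a\rangle)\ge2\varepsilon(1-\varepsilon)>\varepsilon,$$
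a contradiction. Thus $\Delta_{n+1}(E)\le3\varepsilon$.

**Step 2:** *The mean of a concentrated random vector is almost its best center.*

Let $\Delta_k(E)<\gamma<1$, where $k\ge1$. Let $U=\sum\zeta_ix_i$, where the $\zeta_i$ are independent, finitely valued, of mean zero, and bounded by 2. We claim that
$$\mathbb E\|U\|\le\mathbb E\|U+y\|+12\gamma\,\mathbb E\|U\|+K\sqrt{k/\gamma}\,\sigma(x)\qquad(y\in E).\tag{3.1}$$

Put $\tau(y)=\mathbb E\|U-y\|$ and $\rho=\tau(0)$. The function $\tau$ is convex and 1-Lipschitz, and $\tau(y)\ge\|y\|$. Let
$$s=K_0\sqrt{k/\gamma}\,\sigma(x),\qquad t=3\gamma\rho+s,$$
where $K_0$ is a sufficiently large absolute constant. Suppose that $\tau(c)<\rho-4t$ for some $c\in E$. In particular, $\rho>4t>0$.

The convex set $S=\{y:\tau(y)\le\rho-2t\}$ contains $c$ and misses the open ball of radius $2t$ about $0$. Hence there is a unit functional $a$ with
$$\langle y,a\rangle\le-2t\qquad(y\in S).$$
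Choose a subspace $Y\ni c$ with $\dim Y\le k+1$ such that $\langle u,a\rangle\le\gamma\|u\|$ whenever $u\perp Y$.

The ball $3\rho B_Y$ has a $\gamma\rho$-net of at most $(7/\gamma)^{k+1}$ points. Apply Lemma 2.3 to $\langle U,a\rangle$ and to $\|U-y\|$ for each $y$ in the net. Since $(k+1)\log(7/\gamma)\le14k/\gamma$, a union bound gives a realization of $U$ with
$$|\langle U,a\rangle|\le s,\qquad \big|\|U-y\|-\tau(y)\big|\le s+2\gamma\rho\le t\quad(y\in3\rho B_Y).$$

Let $y_0$ be a nearest point to $U$ in $Y$. We have $\|U\|\le5\rho/4$, so $\|y_0\|\le2\|U\|\le3\rho$. Also $\|c\|\le\tau(c)\le\rho$. Consequently,
$$\tau(y_0)\le\|U-y_0\|+t\le\|U-c\|+t\le\tau(c)+2t<\rho-2t.$$
Thus $y_0\in S$, and $\langle U-y_0,a\rangle\ge2t-s\ge3\gamma\rho$. On the other hand, $U-y_0\perp Y$, so
$$\langle U-y_0,a\rangle\le\gamma\|U-y_0\|\le2\gamma\rho.$$
This contradiction shows that $\tau\ge\rho-4t$ everywhere, which is (3.1).

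**Step 3:** *A halving inequality.*

If $\gamma>\Delta_k(E)$ and $I$ is a random set of density $1/2$, then every finite family $x$ satisfies
$$\big|R(x)-\sqrt2\,\mathbb ER(x_I)\big|\le K\sqrt\gamma\,R(x)+K\frac{\sqrt k}{\gamma}\,\sigma(x).\tag{3.2}$$

This is trivial for $\gamma\ge1$, so assume $\gamma<1$. Let $(\omega_i)$ be independent and uniform on $\{1,2\}$. Define a seminorm on $\mathbb R^2$ by
$$\varphi(f)=\mathbb E\Big\|\sum r_if_{\omega_i}x_i\Big\|.$$
By the contraction principle, $\varphi(f)\le|f|R(x)$.

Fix Euclidean unit vectors $f,v\in\mathbb R^2$. Choose signs $s_i$ with $\mathbb E[s_i\mid\omega_i]=v_{\omega_i}$, so that the pairs $(\omega_i,s_i)$ are independent of each other and of $(r_i)$. Put
$$h=\mathbb E[s_if_{\omega_i}]=\tfrac12\,f\cdot v,\qquad \zeta_i=s_if_{\omega_i}-h.$$
Conditionally on $(r_i)$, apply (3.1) to $U=\sum\zeta_ir_ix_i$ and $y=h\sum r_ix_i$. Then average over $(r_i)$.

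The signs $r_is_i$ are independent, symmetric, and independent of the pairs $(\omega_i,s_i)$. Hence $\mathbb E\|U+y\|=\varphi(f)$. For the same reason, and by Jensen's inequality,
$$2R(x)\ge\mathbb E\|U\|=\mathbb E\Big\|\sum r_i(f_{\omega_i}-hs_i)x_i\Big\|\ge\varphi(f-hv).$$
We obtain
$$\varphi\big(f-\tfrac12(f\cdot v)v\big)\le\varphi(f)+\beta,\qquad\beta:=24\gamma R(x)+K\sqrt{k/\gamma}\,\sigma(x).\tag{3.3}$$

These maps approximate small rotations. Write $f(t)=(\cos t,\sin t)$. For $|\alpha|\le1$, take
$$v=\sin(2\alpha)f(t)-\cos(2\alpha)f(t+\pi/2).$$
Then
$$f(t)-\tfrac12(f(t)\cdot v)v=\big(1-\tfrac12\sin^22\alpha\big)f(t)+\tfrac14\sin(4\alpha)f(t+\pi/2),$$
which lies within $K\alpha^2$ of $f(t+\alpha)$. By (3.3),
$$\varphi(f(t+\alpha))\le\varphi(f(t))+\beta+K\alpha^2R(x).$$
Apply this $L=\lceil\gamma^{-1/2}\rceil$ times with $\alpha=\pi/(4L)$, and likewise with $\alpha=-\pi/(4L)$. It follows that
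$$|\varphi(f(\pi/4))-\varphi(f(0))|\le L\beta+KR(x)/L.$$
Since $\varphi(f(\pi/4))=R(x)/\sqrt2$ and $\varphi(f(0))=\mathbb ER(x_I)$, this proves (3.2).

**Step 4:** *Proof of* (a).

By Step 1, $\Delta_k(E)\to0$. Thus (3.2) is available for every $\gamma>0$, with $k$ depending on $\gamma$.

Suppose that $\ell_p$, $1\le p<\infty$, is finitely representable in $E$. Take $x_1,\dots,x_n$ that are $(1+1/n)$-equivalent to the unit basis of $\ell_p^n$. As $n\to\infty$,
$$R(x)\sim n^{1/p},\qquad\mathbb ER(x_I)\sim(n/2)^{1/p},\qquad\sigma(x)=o(n^{1/p}).$$
Inequality (3.2) gives $|1-2^{1/2-1/p}|\le K\sqrt\gamma$ for all $\gamma>0$. Hence $p=2$. The case $p=\infty$ is excluded too, since $\ell_1$ is finitely representable in $\ell_\infty$. Lemma 2.4 now gives the assertion on type and cotype.

Next, identify $\ell_2(X)$ with a subspace of $E$ so that
$$\|\cdot\|_{\ell_2(X)}\le\|\cdot\|_E\le D\|\cdot\|_{\ell_2(X)}.$$
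Fix $z_1,\dots,z_n\in X$. Let $x^N$ be the family of $nN$ vectors obtained by placing each $z_i$ in each of the first $N$ coordinates. Then $\sigma(x^N)\le D\sigma(z)$. With $I_\theta$ denoting a random set of density $\theta$, put
$$\psi(\theta)=\Big(\theta^{-1}\,\mathbb E\Big\|\sum_{i\in I_\theta}r_iz_i\Big\|^2\Big)^{1/2},\qquad\psi_N(\theta)=\frac{\mathbb ER(x^N_{I_\theta})}{\sqrt{\theta N}}.$$
By the law of large numbers, all limit points of $\psi_N(\theta)$ as $N\to\infty$ lie in $[\psi(\theta),D\psi(\theta)]$.

Apply (3.2) conditionally on $I_\theta$. Letting $N\to\infty$ and then $\gamma\to0$ shows that $\psi_N(\theta)-\psi_N(\theta/2)\to0$. Therefore $\psi(1)$ and $\psi(2^{-j})$ are within a factor $D$ of each other for every $j$. Finally,
$$\psi(\theta)^2\to\sum\|z_i\|^2\qquad(\theta\to0).$$
So $X$ has type 2 and cotype 2, and Lemma 2.4 applies.

From now on assume the hypothesis of (b). Then $\sum_j\Delta_{2^j}(E)^{1/2}<\infty$, and the conclusions of (a) hold.

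**Step 5:** *Rademacher averages of families with small $\sigma$.*

For every $D\ge1$ there is $D'$, depending only on $E$ and $D$, with the following property. Let $n=2^m$, let $x_1,\dots,x_n\in B_E$, and let $Y_0$ be a finite-dimensional subspace with $\sigma_{E/Y_0}(x)\le Dn^{1/4}$. Then
$$R_{E/Y_0}(x)\le D'\sqrt n.\tag{3.4}$$
If also $Y_0=\{0\}$ and $\|x_i\|\ge2/3$ for all $i$, then
$$R(x)\ge\sqrt n/D'.\tag{3.5}$$

We work in $E/Y_0$, where (3.2) holds for all $\gamma>\Delta_k(E)$ by (2.1). Constants $D_1,D_2,\dots$ depend only on $E$ and $D$. For $0\le l\le m$, let $I_l$ be a random set of density $2^l/n$, and put
$$\rho_l=2^{-l/2}\,\mathbb ER(x_{I_l}).$$
In particular, $\rho_m=R(x)/\sqrt n$.

Type $4/3$ gives $\mathbb ER(x_{I_l})\le D_12^{3l/4}$. Also $(2^l/n)\sigma(x)^2\le D^22^{l/2}$. By Lemma 2.8,
$$\mathbb E\sigma(x_{I_l})\le D_22^{3l/8}.$$
Apply (3.2) conditionally on $I_l$, with
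$$k_l=\lceil2^{l/16}\rceil,\qquad\gamma_l=\Delta_{k_l}(E)+2^{-l/32}.$$
After division by $2^{l/2}$, we get
$$|\rho_l-\rho_{l-1}|\le\eta_l\rho_l+D_32^{-l/16},\qquad\eta_l:=K\sqrt{\gamma_l}.\tag{3.6}$$
The hypothesis and the monotonicity of $\Delta_k(E)$ imply that $\sum_l\eta_l<\infty$.

Choose $l_0$, depending only on $E$ and $D$, with $\sum_{l>l_0}\eta_l\le1/4$. For $m\le l_0$, both claims hold with a constant depending on $l_0$. Otherwise, put
$$M=\max_{l_0\le l\le m}\rho_l,\qquad b=D_3\sum_{l>l_0}2^{-l/16}.$$
Summing (3.6) gives $|\rho_l-\rho_{l_0}|\le M/4+b$ for $l_0\le l\le m$. Hence
$$M\le\tfrac43(\rho_{l_0}+b),\qquad\rho_m\ge\tfrac23\rho_{l_0}-\tfrac43b.$$
Since $\rho_{l_0}\le2^{l_0/2}$, the first inequality proves (3.4).

For (3.5), use cotype $q$ with $1/q=1/2-1/32$. The set $I_{l_0}$ has at least $2^{l_0-1}$ elements with probability bounded below by an absolute constant. Therefore
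$$\rho_{l_0}\ge2^{-l_0/32}/D_4,\qquad\text{whereas}\qquad b\le D_52^{-l_0/16}.$$
Neither $D_4$ nor $D_5$ depends on $l_0$. We may thus take $l_0$ so large that $b\le\rho_{l_0}/4$. Then $\rho_m\ge\rho_{l_0}/3$, which proves (3.5).

**Step 6:** *Proof of* (b).

By (3.5) and Lemma 2.7, $E$ has weak cotype 2. We now verify the hypothesis of Lemma 2.7 for $E^*$.

Let $n\ge16$ be a power of 2. Let $f_1,\dots,f_n\in E^*$ satisfy $\sigma(f)\le1$ and $\|f_i\|\ge2/3$. Choose $x_i\in B_E$ with $\langle x_i,f_i\rangle\ge1/2$.

Type $4/3$ gives $\ell(x)\le D_6n^{3/4}$, with $D_6$ depending only on $E$. By Lemma 2.5, there is a subspace $Y_0$ such that
$$\dim Y_0\le n/16,\qquad\sigma_{E/Y_0}(x)\le KD_6n^{1/4}.$$
Thus $R_{E/Y_0}(x)\le D'\sqrt n$ by (3.4).

Let $P$ be the orthogonal projection of $\mathbb R^n$ onto
$$\Big\{c:\sum c_jf_j\text{ vanishes on }Y_0\Big\},$$
and let $H$ be the matrix $(\langle x_i,f_j\rangle)_{i,j}$. Each row of $H$ has Euclidean norm at most 1, so $\|H\|_{HS}\le\sqrt n$. The complementary projection $\mathrm{Id}-P$ has rank at most $n/16$. Therefore
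$$\operatorname{tr}(HP)\ge\frac n2-\|H\|_{HS}\|\mathrm{Id}-P\|_{HS}\ge\frac n4.$$

The functional $\sum_j(Pr)_jf_j$ acts on $E/Y_0$. By the Cauchy–Schwarz and Kahane inequalities,
$$
\begin{aligned}
\frac n4&\le\mathbb E\Big\langle\sum_ir_ix_i,\sum_j(Pr)_jf_j\Big\rangle\\
&\le K\,R_{E/Y_0}(x)\,\mathbb E\Big\|\sum_j(Pr)_jf_j\Big\|\\
&\le KD'\sqrt n\ \mathbb E\Big\|\sum_j(Pg)_jf_j\Big\|\le KD'\sqrt n\,\ell(f).
\end{aligned}
$$
The last inequality is Jensen's, since $Pg$ and $g-Pg$ are independent and centered. So $\ell(f)\ge\sqrt n/KD'$, and $E^*$ has weak cotype 2. Lemma 2.6 completes the proof. □

**Corollary 3.2.** *Suppose that $E$ is not a weak Hilbert space, and let $0<s<1/2$. Then there are arbitrarily small $\varepsilon>0$ for which no deterministic method with at most $\exp(\varepsilon^{-s})$ evaluations guarantees residual at most $\varepsilon$ on all instances with $C=B_E$.*

*Proof.* Otherwise Step 1, which uses only $C=B_E$, gives $\Delta_{2^j}(E)=O(j^{-1/s})$. Thus $\sum_j\Delta_{2^j}(E)^{1/2}<\infty$. This is all that Steps 2–6 use, so $E$ would be weak Hilbert. □

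## 4. Theorems concerning uniformly convex spaces

We now determine which uniformly convex spaces have a rate. Let $\delta_E$ denote the modulus of convexity.

**Theorem 4.1.** *For a uniformly convex real Banach space $E$, the following are equivalent:*

(i) $e_n(E)\to0$;

(ii) $\Delta_k(E)\to0$;

(iii) *every Banach space finitely representable in $E$ has Opial's property.*

The following lemma turns a linear inequality into finitely many candidate steps, one of which decreases the norm.

**Lemma 4.2.** *Let $E$ be uniformly convex with $\Delta_k(E)\to0$, and let $0<\gamma<1$. There are $M(\gamma)\in\mathbb N$ and $\eta(\gamma)\in(0,1)$ with the following property. For each $a\in B_{E^*}$, there is a set $V(a,\gamma)\subset2B_E$ of at most $M(\gamma)$ points such that*
$$\|u\|\le2,\quad\langle u,a\rangle\ge\gamma\quad\Longrightarrow\quad\min_{v\in V(a,\gamma)}\|u-v\|\le\|u\|-\eta(\gamma).$$

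*Proof.* Choose $k$ with $\Delta_k(E)<\gamma/4$. Take $Y$ with $\dim Y\le k$ such that $\langle u',a\rangle\le\gamma\|u'\|/4$ for all $u'\perp Y$.

Given $u$ as in the statement, let $y$ be its nearest point in $Y$. Then $\langle u-y,a\rangle\le\gamma/2$, so $\gamma/2\le\|y\|\le4$. Since $\|u-y\|\le\|u\|$ and $\|u\|\ge\gamma$, uniform convexity gives
$$\|u-y/2\|\le\|u\|-\gamma\,\delta_E(\gamma/4).$$
Put $\eta(\gamma)=\gamma\delta_E(\gamma/4)/2$. Take for $V(a,\gamma)$ an $\eta(\gamma)$-net of $2B_Y$ with at most $(1+4/\eta(\gamma))^k$ points. □

*Proof of Theorem 4.1.* Step 1 of Theorem 3.1 gives (i)⇒(ii). The rest of the proof has four steps.

**Step 1:** *Returning to $C$.*

Assume (ii). Let $0<\zeta<1$ and $x\in E$. We construct a set $G(x,\zeta)\subset C$, whose cardinality is bounded in terms of $E$ and $\zeta$ only, such that
$$p\in C,\quad\|p-x\|\le2\quad\Longrightarrow\quad\min_{z\in G(x,\zeta)}\|p-z\|\le\|p-x\|+\zeta.\tag{4.1}$$

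Build a tree with root $x$. If a node $w$ has $\operatorname{dist}(w,C)\le\zeta$, make it a leaf and put its nearest point in $C$ into $G(x,\zeta)$. Otherwise choose a unit functional $a$ with $\langle z-w,a\rangle\ge\zeta$ for all $z\in C$, and give $w$ the children $w+V(a,\zeta)$. Truncate the tree at depth $\lceil2/\eta(\zeta)\rceil+1$.

For $p$ as in (4.1), Lemma 4.2 provides a branch along which the distance to $p$ falls by $\eta(\zeta)$ at each step. This branch must reach a node within $\zeta$ of $C$ before the truncation. That proves (4.1). No evaluation of $T$ or $A$ is needed.

**Step 2:** (ii)⇒(i).

Fix $0<\varepsilon<1$, and put $\gamma=\varepsilon^2/32$ and $\eta=\eta(\gamma)$. Start with a singleton $S_1\subset C$. For each $x\in S_j$, carry out the recursion
$$
\begin{cases}
w_0=x,\quad w_{i+1}=\tfrac12(w_i+Tw_i);\\
w=\text{the first }w_i\text{ with }\|w_i-Tw_i\|\le\varepsilon;\\
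\text{if }\sup_{z\in C}\langle w-z,Aw\rangle\le\varepsilon,\text{ return }w\text{ and stop};\\
\text{otherwise choose }z\in C\text{ with }\langle w-z,Aw\rangle>\varepsilon;\\
y=w+\tfrac\varepsilon8(z-w);\\
\text{add to }S_{j+1}\text{ the sets }G(w+v,\eta/2),\quad v\in V(-Ay/2,\gamma).
\end{cases}\tag{4.2}
$$

Fix $p\in W$. If $\|w_i-Tw_i\|>\varepsilon$, then $\varepsilon/2\le\|w_i-p\|\le2$, and uniform convexity gives
$$\|w_{i+1}-p\|\le\|w_i-p\|-\tfrac\varepsilon2\delta_E(\varepsilon/2).$$
Thus $w$ is found within $4/(\varepsilon\delta_E(\varepsilon/2))$ iterations, and $\|w-p\|\le\|x-p\|$.

Suppose that the method does not stop at $w$. Since $\|y-w\|\le\varepsilon/4$, we have $\langle w-z,Ay\rangle\ge\varepsilon/2$. Hence $\langle w-y,Ay\rangle\ge\varepsilon^2/16$. Monotonicity gives $\langle y-p,Ay\rangle\ge0$. Adding these inequalities yields
$$\langle p-w,-Ay/2\rangle\ge\gamma.$$
By Lemma 4.2 and (4.1), one of the points added to $S_{j+1}$ is within $\|x-p\|-\eta/2$ of $p$.

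Therefore $\operatorname{dist}(p,S_j)$ falls by at least $\eta/2$ in every generation, and the method stops within $4/\eta+1$ generations. The size of each generation is bounded in terms of $E$ and $\varepsilon$. So is the total number of evaluations. The returned point has residual at most $\varepsilon$, which proves (i).

For the remaining steps, let $X=E_{\mathcal U}$ be an ultrapower along a free ultrafilter on $\mathbb N$. It is uniformly convex and finitely representable in $E$. It contains isometrically every separable space finitely representable in $E$; see [8]. Opial's property passes to subspaces and is determined by separable subspaces. Hence (iii) holds if and only if $X$ has Opial's property.

**Step 3:** (ii)⇒(iii).

Suppose that $v_j\rightharpoonup w$ in $X$, and that some $z\ne w$ satisfies
$$\liminf\|v_j-z\|\le\liminf\|v_j-w\|.$$
Choose a free ultrafilter $\mathcal V$ along which $\|v_j-z\|$ tends to its lower limit, and put $\tau(y)=\lim_{\mathcal V}\|v_j-y\|$. This function is convex, continuous and coercive, so it attains its minimum. Since $\tau(z)\le\tau(w)$, it has a minimizer $c\ne w$. After scaling, assume that $\tau(c)\le1$.

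Choose unit functionals $a_i\in E^*$ such that $a=(a_i)_{\mathcal U}$ norms $w-c$, and fix $0<\gamma<\|w-c\|$. Note that $\|w-c\|\le\tau(c)\le1$. The ultraproduct $V$ of the sets $V(a_i,\gamma)$ is finite. It satisfies the conclusion of Lemma 4.2 for all $u\in X$ with $\|u\|<2$ and $\langle u,a\rangle>\gamma$.

For $\mathcal V$-almost all $j$, this applies to $u=v_j-c$. Since $V$ is finite, some $v\in V$ satisfies $\tau(c+v)\le\tau(c)-\eta(\gamma)$. This contradicts the minimality of $\tau(c)$.

**Step 4:** (iii)⇒(ii).

Suppose that $\Delta_k(E)>\gamma>0$ for all $k$. Choose unit functionals $a_k$ such that each subspace of dimension at most $k$ is orthogonal to, in the sense $u\perp Y$, some unit vector $u$ with $\langle u,a_k\rangle>\gamma$. Put $a=(a_k)_{\mathcal U}$.

Apply this coordinatewise to representatives of a basis. We find that every finite-dimensional $Y\subset X$ admits a unit vector $u\perp Y$ with $\langle u,a\rangle\ge\gamma$. Hence there are unit vectors $u_j\in X$ with
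$$u_j\perp\operatorname{span}\{u_i:i<j\},\qquad\langle u_j,a\rangle\ge\gamma.$$
A subsequence converges weakly to some $w\ne0$, which lies in the closed span of $(u_j)$. By orthogonality,
$$\liminf\|u_j-w\|\ge1=\lim\|u_j-0\|.$$
So $X$ fails Opial's property. □

**Remark 4.3.** In a Hilbert space one may take $V(a,\gamma)=\{\gamma a\}$, $\eta(\gamma)=\gamma^2/4$ and $G(x,\zeta)=\{P_Cx\}$. Then (4.2) does not branch, and its number of evaluations is polynomial in $1/\varepsilon$. In particular, Hilbert spaces satisfy the hypothesis of Theorem 3.1(b).

## 5. Applications

### 5.1. Classical spaces and renormings

**Corollary 5.1.** *Let $E$ be a real Banach space.*

(a) *If $E$ is an infinite-dimensional $L_p$, $\ell_p$ or $W^{m,p}$ space, with $1\le p<\infty$ and $p\ne2$, then $\inf_ne_n(E)>0$ under every equivalent norm.*

(b) *If $E$ is isomorphic to $\ell_2(E)$, then $e_n(E)\to0$ under some equivalent norm if and only if $E$ is isomorphic to a Hilbert space.*

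(c) *If $E$ has a subsymmetric basis, then $e_n(E)$ decreases polynomially under some equivalent norm if and only if $E$ is isomorphic to $\ell_2$.*

*Proof.* The spaces in (a) contain isomorphic copies of $\ell_p$, so they fail the type or cotype conclusion of Theorem 3.1(a). Part (b) follows from Theorem 3.1(a) and Remark 4.3.

For (c), sufficiency is Remark 4.3. Conversely, Theorem 3.1(b) shows that $E$ is weak Hilbert. It is therefore reflexive and asymptotically Hilbertian [25, Chapter 14]. The latter means that, for some $D$ and every $n$, there is a finite-codimensional subspace all of whose $n$-dimensional subspaces are $D$-Euclidean. The normalized basis is weakly null, so $n$ sufficiently late basis vectors are arbitrarily close to that subspace. By subsymmetry, the finite initial spans of the basis are uniformly Euclidean. Hence $E$ is isomorphic to $\ell_2$. □

### 5.2. A space with a rate but no polynomial rate

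The next example shows that some quantitative hypothesis is needed in Theorem 3.1(b). Ultrapowers of spaces of this kind were studied by Henson and Raynaud [9].

**Theorem 5.2.** *Let $3\ge p_k\downarrow2$ and $d_k^{1-2/p_k}\to\infty$, and put $E=\big(\sum_k\ell_{p_k}^{d_k}\big)_{\ell_2}$. Then $E$ is uniformly convex and is not weak Hilbert. Moreover,*
$$e_n(E)\to0\qquad\text{and}\qquad\sum_je_{2^j}(E)^{1/2}=\infty.$$

*Proof.* Uniform convexity follows from Day's theorem [4]. A $D$-Euclidean subspace of $\ell_{p_k}^{d_k}$ has dimension $O_D(d_k^{2/p_k})=o(d_k)$, by [6]. Thus $E$ is not weak Hilbert, and the series diverges by Theorem 3.1(b).

Since the summands are finite dimensional, $E_{\mathcal U}=E\oplus_2Z$, where $Z$ consists of the classes of sequences that are weakly null along $\mathcal U$. For each $k$, elements of $Z$ have representatives supported on the summands with index at least $k$. On that tail, Clarkson's inequality gives
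$$\|x+y\|^2+\|x-y\|^2\le2^{2-2/p_k}\big(\|x\|^2+\|y\|^2\big).$$
Letting $k\to\infty$ shows that $Z$ is a Hilbert space.

So $E_{\mathcal U}$ is an $\ell_2$-sum of finite-dimensional spaces and a Hilbert space. In such a sum, $v_j\rightharpoonup0$ implies $\|v_j-y\|^2-\|v_j\|^2\to\|y\|^2$. Hence $E_{\mathcal U}$ has Opial's property, and Theorem 4.1 applies. □

### 5.3. Discretized problems

For $p\neq2$, the cost of a fixed accuracy grows at least linearly with the dimension.

**Theorem 5.3.** *Let $1<p<\infty$ and $p\ne2$. There is $c_p>0$ such that $e_n(\ell_p^d)\ge c_p$ for all sufficiently large $d$ and all $n\le c_pd$.*

*Proof.* Use the normalized counting measure, and let $a$ be the mean. Let $\xi_0$ take the values $2$ and $-1$, with probabilities chosen so that $\mathbb E|\xi_0|^{p-2}\xi_0=0$. Since $p\ne2$, its mean is nonzero. A scalar multiple $\xi$ therefore satisfies
$$\mathbb E|\xi|^p=1,\qquad\mathbb E|\xi|^{p-2}\xi=0,\qquad\kappa:=\mathbb E\xi>0.$$
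Let $U$ have independent coordinates distributed as $\xi$, and put $f=|U|^{p-2}U$.

Fix $t>0$ and $\|y\|_p\le1$. The part of $y$ where $|y|>L$ has $L_1$-norm at most $L^{1-p}$. Choose $L$ so that this part contributes at most $t/2$ to $\langle y,f\rangle$. Hoeffding's inequality for the other part gives
$$\mathbb P(\langle y,f\rangle>t)\le e^{-bd},\qquad b=b(p,t)>0.$$

Let $\dim Y\le bd/4$. The ball $B_Y$ has a $1/2$-net of at most $5^{\dim Y}$ points. For large $d$, there is consequently a realization with
$$\tfrac12\le\|U\|\le2,\qquad\langle U,a\rangle\ge\kappa/2,\qquad\langle y,f\rangle\le2t\|y\|\quad(y\in Y).$$

Let $y_0$ be the nearest point to $U$ in $Y$, so that $\|y_0\|\le4$. By convexity,
$$\|U-y_0/2\|^p\ge\|U\|^p-4pt.$$
If $\|y_0\|\ge\kappa/4$, then also $\|U-y_0/2\|\le(1-\delta_{L_p}(\kappa/8))\|U\|$. These inequalities are incompatible when $t$ is sufficiently small in terms of $p$.

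For such $t$, the vector $u=U-y_0$ satisfies $u\perp Y$, $\|u\|\le2$ and $\langle u,a\rangle\ge\kappa/4$. Hence $\Delta_k(\ell_p^d)\ge\kappa/8$ for $k\le bd/4$. Step 1 of Theorem 3.1 completes the proof. □
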